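# A Short Convergence Proof for Robust Recursive State Estimation with Random Measurement Droppings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Zhou's theorem that the pseudo-covariance matrix of a robust state estimator with intermittent observations converges to a stationary distribution. As in that theorem, the nominal model, its sensitivities and the design parameter are time invariant, and controllability and observability conditions are imposed. Measurements arrive according to either a Bernoulli process with positive expectation or a two-state Markov chain with positive transition probabilities. The matrix is written as the optimal cost of a control problem. Steering the state of this problem to zero on the cheapest of $k$ blocks of consecutive arrivals shows that the initial matrix changes the cost by a factor of at most $1+\kappa/k$, with $\kappa$ a constant. Convergence then follows from Birkhoff's ergodic theorem. No invariant metric, Hamiltonian matrix or theorem on iterated random functions is used, and the original invertibility assumptions can be dispensed with.

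## I. Introduction

The long-run behavior of a recursive state estimator is governed by a matrix recursion. For the Kalman filter of a controllable and observable time invariant plant, this recursion has a limit [1]. When measurements travel through a network that loses packets, the recursion becomes random, and the expectation of its solution can be unbounded [2]. The natural question is then whether the solution has a limiting distribution.

For the Kalman filter, this question has been answered in several ways. In [3], Riccati maps are represented by Hamiltonian matrices and shown to contract a Riemannian distance. In [4], [5], this property is combined with convergence theorems for iterated random functions, which covers Bernoulli, Markov and semi-Markov arrivals. In [6], Bernoulli arrivals and a positive definite process noise covariance are treated through a limit set dichotomy for order preserving, strongly sublinear random dynamical systems. Markov arrivals are also studied in [7]. The Thompson metric can take the place of the Riemannian distance in contraction arguments [8], [9], and it has recently been applied to time varying filters in [10].

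In [11], Zhou derived an estimator that tolerates both measurement droppings and parametric modelling errors. The main result there, Theorem 5, is that its pseudo-covariance matrix (PCM) converges to a stationary distribution independent of the initial value. The proof first converts the recursion into a standard Riccati form and characterizes the arrival patterns that give a strict contraction. It then invokes the contraction results of [3] and an ergodic theorem of [12]. The subsequent study [13] uses the same distance and takes stationarity from [11]. The shortest related argument known to us, that of [4] for the Kalman filter, likewise quotes both a contraction theorem and a theorem on iterated random functions.

In this paper, Theorem 5 of [11] is proved without either of these tools, and without the conversion or the analysis of arrival patterns. Let $n$ be the state dimension, and let $F$ map the initial PCM to the final one over an interval containing $k$ disjoint blocks of $n$ consecutive arrivals. Under controllability and observability conditions implied by those of [11], it is shown that

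$$F(0)\le F(X)\le (1+\kappa/k)\,F(0)\qquad\text{for every }X\ge 0 .$$

This inequality comes from comparing two inputs of a control problem. As it is uniform in $X$, it yields both the existence of a stationary solution and the forgetting of the initial value.

The ingredients have earlier sources.

- Duality between estimation and control goes back to [1]. For its use in filter stability see [14], and for other optimization based analyses of estimators see [15], [16].
- Locating a cheap stage of an optimal trajectory and changing the input from there on is a device of model predictive control [17], [18].
- Blocks of $n$ consecutive arrivals are used in [4].
- The monotone construction from the remote past is that of Loynes [19], and the coupling of two Markov chains is Doeblin's.

The contribution here is to combine these into a direct proof, and to observe that the hypotheses of [11] always allow one to work with consecutive arrivals alone.

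Section II recalls the recursion and gives its dual form. Subsection III.A collects preliminary results, and Subsection III.B establishes convergence. Section IV works out an example, and Section V concludes. Proofs not given in the text are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_W^2=x^TWx$. The symbols $\mathbf{col}\{\cdot\}$ and $\mathbf{diag}\{\cdot\}$ denote stacked and block diagonal matrices. The set of $n\times n$ positive semidefinite matrices is $\mathcal P$, and $X\le Y$ means $Y-X\in\mathcal P$. Probability and expectation are written $\mathbf P_r$ and $\mathbf E$.

## II. The Robust State Estimator and Its Dual Problem

The plant of [11], in the time invariant setting of its convergence theorem, is

$$x_{t+1}=A(\varepsilon_t)x_t+B(\varepsilon_t)w_t,\qquad y_t=\gamma_tC(\varepsilon_t)x_t+v_t .$$

Here $x_t\in\mathbb R^n$, the vector $\varepsilon_t$ is a parametric error, and $\gamma_t\in\{0,1\}$ indicates whether a measurement arrives. The noises $w_t$ and $v_t$ have covariance matrices $Q>0$ and $R>0$.

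Write $A,B,C$ for the values at $\varepsilon=0$, and $\partial_i$ for the derivative there with respect to the $i$-th component of $\varepsilon$. The estimator penalizes sensitivity to modelling errors with a constant weight $\lambda\ge0$. The penalty involves the matrix $S$ that stacks all the blocks $C\,\partial_iA$ and $(\partial_iC)A$, and the matrix $T$ that stacks all the blocks $C\,\partial_iB$ and $(\partial_iC)B$. This structure of $S$ and $T$ is not used in the proofs.

The PCM is defined by $P_{t|t}=f_{\gamma_t}(P_{t-1|t-1})$, where

$$f_0(P)=APA^T+BQB^T,\qquad f_1(P)=\left\{\left[A\hat PA^T+\hat B\hat Q\hat B^T\right]^{-1}+C^TR^{-1}C\right\}^{-1},\tag{1}$$

$$\hat P=(P^{-1}+\lambda S^TS)^{-1},\quad \hat Q=\left[Q^{-1}+\lambda T^T(I+\lambda SPS^T)^{-1}T\right]^{-1},\quad \hat B=B-\lambda A\hat PS^TT .$$

The inner inverse in $\hat Q$ is missing from the statement of Theorem 1 of [11]. This is a misprint, as Equations (a.9) and (a.10) of its derivation show. The gain matrix of the estimator is $\gamma_tP_{t|t}C^TR^{-1}$.

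The analysis uses (1) only through the following representation, which is proved in the appendix. Define

$$H=\mathbf{col}\{R^{-1/2}CA,\ \sqrt\lambda\,S\},\qquad D=\mathbf{col}\{R^{-1/2}CB,\ \sqrt\lambda\,T\}.$$

**Theorem 1.** Assume that $[A\ \ B]$ has full row rank, as it does when $(A,B)$ is controllable. Then, for $P>0$, $\gamma\in\{0,1\}$ and $z\in\mathbb R^n$, the matrix $f_\gamma(P)$ is positive definite and

$$z^Tf_\gamma(P)z=\min_u\left\{\|A^Tz+\gamma H^Tu\|_P^2+\|B^Tz+\gamma D^Tu\|_Q^2+\|u\|^2\right\}.\tag{2}$$

For every $P\in\mathcal P$, the coefficient matrix of the term quadratic in $u$ is at least $I$. Hence the minimum in (2) is attained, and it is a quadratic form in $z$ depending continuously on $P$. We use (2) to extend $f_\gamma$ continuously to $\mathcal P$, so that singular initial matrices are also allowed.

For $s<t$, put $F_{t,s}=f_{\gamma_t}\circ\cdots\circ f_{\gamma_{s+1}}$, so that $P_{t|t}=F_{t,s}(P_{s|s})$. Consider the *dual system*, which starts from $z_t=z$ and moves backward in time, with stage costs $c_j$:

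$$z_{j-1}=A^Tz_j+\gamma_jH^Tu_j,\qquad c_j=\|B^Tz_j+\gamma_jD^Tu_j\|_Q^2+\|u_j\|^2,\qquad j=t,\dots,s+1 .$$

Applying (2) repeatedly gives

$$z^TF_{t,s}(X)z=\min_{u_t,\dots,u_{s+1}}\Big\{\sum_{j=s+1}^tc_j+\|z_s\|_X^2\Big\},\qquad X\in\mathcal P.\tag{3}$$

The initial PCM thus appears only as a terminal weight. An input that brings the dual state to zero has a cost independent of it.

## III. Convergence Analysis of the Pseudo-Covariance Matrix

### A. Preliminary Results

Besides elementary facts about two-state Markov chains, the following textbook results are all that is needed from probability theory. The first is Birkhoff's theorem.

**Lemma 1** [20].

1. Let $\eta=(\eta_t)_{t\in\mathbb Z}$ be a stationary ergodic sequence, for example an i.i.d. sequence or a stationary irreducible finite Markov chain. Let $g$ be a bounded measurable function of the whole sequence. Then the averages of $g$ over the first $N$ forward shifts of $\eta$, and over the first $N$ backward shifts, converge to $\mathbf E\,g(\eta)$ with probability one.
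2. On a closed subset of a Euclidean space, probability measures $\nu_N$ converge weakly to a probability measure $\nu$ if $\int\varphi\,d\nu_N\to\int\varphi\,d\nu$ for all continuous $\varphi$ of compact support. It suffices to check a countable family of such functions that is dense in the uniform norm, and such a family exists.

Call a set $\{j-n+1,\dots,j\}$ of $n$ consecutive instants a *run* if a measurement arrives at each of them. The dual system enters this run in the state $z_j$ and leaves it in the state $z_{j-n}$. The *cost of the run* is the sum of its $n$ stage costs.

The next lemma is the only place where controllability and observability are used in the convergence argument. Its proof is in the appendix.

**Lemma 2.** Assume that $(A,B)$ is controllable and $(A,H)$ is observable.

1. For every arrival sequence, $F_{t,s}(0)>0$ whenever $t-s\ge n$.
2. There is a constant $\kappa\ge1$, depending only on $A,B,H,D,Q$, with the following property. For any entry state, any inputs applied during a run can be replaced by inputs that make the exit state zero and make the run cost at most $\kappa$ times as much.

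### B. Convergence Analysis

The central estimate follows by applying Lemma 2 to the cheapest run.

**Corollary 1.** Under the assumptions of Lemma 2, if $\{s+1,\dots,t\}$ contains $k\ge1$ disjoint runs, then

$$F_{t,s}(0)\le F_{t,s}(X)\le\Big(1+\frac\kappa k\Big)F_{t,s}(0)\qquad\text{for all }X\in\mathcal P.\tag{4}$$

**Proof:** The first inequality is clear from (3). For the second, fix $z$ and take an optimal input for $X=0$. Its cost is $V=z^TF_{t,s}(0)z$, so one of the $k$ runs costs at most $V/k$.

Keep this input until the dual system enters that run, replace it during the run as in Lemma 2, and use the zero input afterwards. The three parts cost at most $V$, at most $\kappa V/k$, and zero. Moreover, $z_s=0$. Hence (3) gives $z^TF_{t,s}(X)z\le(1+\kappa/k)V$. ◇

To connect this with [11], its hypotheses must be recalled. They involve the matrices

$$\check Q=(Q^{-1}+\lambda T^TT)^{-1},\quad \check A=A-\lambda B\check QT^TS,\quad \tilde B=\check A^{-1}B,\quad \tilde S=\sqrt\lambda\,(I+\lambda TQT^T)^{-1/2}S,$$

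$$A^{[1]}=\check A+B\check Q\tilde B^T\tilde S^T\tilde S,\qquad G^{[1]}=B(\check Q+\check Q\tilde B^T\tilde S^T\tilde S\tilde B\check Q)^{1/2},\qquad A^{[2]}=A,\qquad G^{[2]}=BQ^{1/2},$$

$$H^{[1]}=\mathbf{diag}\{I+\tilde S\tilde B\check Q\tilde B^T\tilde S^T,\ R\}^{-1/2}\ \mathbf{col}\{\tilde S\check A^{-1},\ C\}.$$

**Condition Z** (the hypothesis on the plant in [11, Theorem 5]). The matrices $A$, $\check A$ and $A^{[1]}$ are invertible. For some positive integers $m_1$ and $m_2$, the pair $(A^{[1]}(A^{[2]})^{m_1},H^{[1]})$ is observable, and at least one of the following pairs is controllable:

$$\big(A^{[1]}(A^{[2]})^{m_2},\,G^{[1]}\big),\qquad \big((A^{[2]})^{m_2}A^{[1]},\,G^{[2]}\big),\qquad \big(A^{[2]},\,G^{[2]}\big).$$

These alternatives need not be treated separately, as an invariant subspace argument in the appendix shows.

**Lemma 3.** Condition Z implies that $(A,B)$ is controllable and $(A,H)$ is observable.

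The main result can now be stated. Its proof, also in the appendix, combines (4) with Lemma 1.

**Theorem 2.** Assume Condition Z or, more generally, that $(A,B)$ is controllable and $(A,H)$ is observable. Assume that $\gamma_t$ is either

- an i.i.d. Bernoulli sequence with expectation $\bar\gamma\in(0,1]$, or
- a Markov chain with an arbitrary initial distribution, which stays at $1$ with probability $\alpha$ and at $0$ with probability $\beta$, where $0<\alpha,\beta<1$.

Then there is a probability distribution $\nu$ on $\{0,1\}\times\mathcal P$, concentrated on positive definite matrices and independent of the initial condition $(\gamma_0,P_{0|0})$, with the following properties.

1. With probability one, simultaneously for all $P_{0|0}\in\mathcal P$, the empirical distribution of $(\gamma_t,P_{t|t})$, $1\le t\le N$, converges weakly to $\nu$ as $N\to\infty$.
2. For every initial condition, deterministic or random, the distribution of $(\gamma_t,P_{t|t})$ converges weakly to $\nu$.
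3. $\nu$ is the unique stationary distribution of the Markov chain $(\gamma_t,P_{t|t})$.

In [11], convergence to a stationary distribution with probability one has the meaning fixed by Lemma 3 there, namely statements 1 and 3. Theorem 2 therefore contains Theorem 5 of [11]. The positive definite matrices form an open subset of $\mathcal P$ that carries $\nu$, and the Riemannian distance induces their usual topology, so weak convergence for that distance is the same notion. The gain matrix is a continuous function of $(\gamma_t,P_{t|t})$, and hence also converges in the senses of statements 1 and 2.

The factor $1+\kappa/k$ is all that Theorem 2 requires. The geometric rate provided by contraction arguments is nevertheless not lost. It is recovered by trying the replacement on every run, in the spirit of [18].

**Corollary 2.** Under the assumptions of Corollary 1, with $\rho=1-1/\kappa$,

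$$F_{t,s}(X)\le(1-\rho^k)^{-1}F_{t,s}(0)\qquad\text{for all }X\in\mathcal P .$$

**Proof:** Keep $z$, $V$ and the optimal input from the proof of Corollary 1, and write $z^TF_{t,s}(X)z=V+e$. Number the runs in the order in which the dual system meets them. Let $r_i$ be the cost remaining on entering the $i$-th run, and put $r_{k+1}=0$.

The $i$-th run costs at most $r_i-r_{i+1}$, so making the replacement there gives

$$V+e\le V-r_i+\kappa(r_i-r_{i+1}).$$

This is the same as $e+r_{i+1}\le\rho(e+r_i)$. Hence $e\le\rho^k(e+r_1)\le\rho^k(e+V)$, which is the assertion. ◇

## IV. A Numerical Example

The constants can be computed by hand for the scalar plant with $A(\varepsilon)=1+\varepsilon$ and $B=C=Q=R=\lambda=1$. After zero rows are deleted, $S=1$ and $T=0$, so that

$$H=\mathbf{col}\{1,1\},\qquad D=\mathbf{col}\{1,0\},\qquad f_0(P)=P+1,\qquad f_1(P)=\frac{1+2P}{2+3P}.$$

A run is a single arrival. From the entry state $\xi$, the input $u=\mathbf{col}\{u',u''\}$ costs $(\xi+u')^2+(u')^2+(u'')^2\ge\xi^2/2$ and leads to the state $\xi+u'+u''$. The choice $u'=-2\xi/3$, $u''=-\xi/3$ reaches zero at the cost $2\xi^2/3$. Thus $\kappa=4/3$ and $\rho=1/4$ may be used.

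By Corollary 2, after $k\ge1$ arrivals the PCMs obtained from any two initial values differ by a factor of at most $(1-4^{-k})^{-1}$, however many measurements have been dropped in between. For $k=1$ this bound cannot be improved, since $f_1(0)=1/2$ and $f_1(P)\to2/3$ as $P\to\infty$.

## V. Concluding Remarks

The convergence theorem of [11] has been derived from one comparison of inputs in the dual control problem, followed by Birkhoff's theorem. The argument needs controllability of $(A,B)$ and observability of $(A,H)$, but no invertibility of $A$, $\check A$ or $A^{[1]}$. It applies without change to any stationary ergodic arrival process in which a run has positive probability.

As in [11], the conclusions concern the PCM and the gain matrix, rather than the true error covariance under modelling errors. Plants that are only stabilizable and detectable are not treated.

## Appendix: Proofs of the Technical Results

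**Proof of Theorem 1:** Put $E=[A\ \ B]$. For $\gamma=0$, we have $f_0(P)=E\,\mathbf{diag}\{P,Q\}E^T>0$, and the minimum in (2) is attained at $u=0$.

For $\gamma=1$, we use the identity

$$z^T(X^{-1}+L^TL)^{-1}z=\min_u\left\{\|z+L^Tu\|_X^2+\|u\|^2\right\},\qquad X>0.\tag{a.1}$$

Both sides equal $z^T[X-XL^T(I+LXL^T)^{-1}LX]z$, by the matrix inversion lemma and by completing the square, respectively.

Let $M=\mathbf{diag}\{P,Q\}^{-1}+\lambda[S\ \ T]^T[S\ \ T]$. Its upper left block is $\hat P^{-1}$, and the Schur complement of this block is $Q^{-1}+\lambda T^T(I-\lambda S\hat PS^T)T=\hat Q^{-1}$. Block elimination, as in the derivation of the estimator in [11], gives

$$M^{-1}=U\,\mathbf{diag}\{\hat P,\hat Q\}\,U^T,\qquad U=\begin{bmatrix}I&-\lambda\hat PS^TT\\0&I\end{bmatrix}.$$

As $EU=[A\ \ \hat B]$, the matrix in square brackets in (1) is $EM^{-1}E^T>0$. In particular $f_1(P)>0$.

Apply (a.1) first with $X=EM^{-1}E^T$ and $L=R^{-1/2}C$, and then with $X=\mathbf{diag}\{P,Q\}$ and $L=\sqrt\lambda\,[S\ \ T]$. This gives

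$$z^Tf_1(P)z=\min_{u',u''}\left\{\big\|E^T(z+C^TR^{-1/2}u')+\sqrt\lambda\,[S\ \ T]^Tu''\big\|^2_{\mathbf{diag}\{P,Q\}}+\|u'\|^2+\|u''\|^2\right\}.$$

With $u=\mathbf{col}\{u',u''\}$, the vector in the first norm is $\mathbf{col}\{A^Tz+H^Tu,\ B^Tz+D^Tu\}$, which proves (2). ◇

**Proof of Lemma 2:** Suppose that $t-s\ge n$ and $z^TF_{t,s}(0)z=0$. Along an optimal input in (3), all the stage costs vanish. Hence all $u_j=0$, and $B^T(A^T)^iz=0$ for $0\le i<n$. Controllability gives $z=0$, which proves the first statement.

In particular, the $n$-fold composition of $f_1$ satisfies $f_1^n(0)\ge aI$ for some $a>0$. By (3), a run entered in the state $\xi$ costs at least $a\|\xi\|^2$, whatever the inputs.

The exit state of the run $\{j-n+1,\dots,j\}$ is

$$(A^T)^n\xi+\sum_{i=0}^{n-1}(HA^i)^Tu_{j-n+1+i}.$$

By observability, $\mathbf{col}\{H,HA,\dots,HA^{n-1}\}$ has full column rank. The exit state can therefore be made zero by inputs that are fixed linear functions of $\xi$. The resulting cost is a fixed quadratic form in $\xi$, hence at most $b\|\xi\|^2$ for some $b\ge a$. Take $\kappa=b/a$. ◇

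**Proof of Lemma 3:** Let $\mathcal V$ be the reachable subspace of $(A,B)$. It is invariant under $A=A^{[2]}$ and contains the range of $B$. The ranges of $A^{[1]}-A$, $G^{[1]}$ and $G^{[2]}$ all lie in the range of $B$. Thus $\mathcal V$ is also invariant under $A^{[1]}$, and it contains the reachable subspace of each of the three pairs in Condition Z. Hence $\mathcal V=\mathbb R^n$.

Let $\mathcal N$ be the unobservable subspace of $(A,H)$. As $A$ is invertible, $A\mathcal N=\mathcal N$. For $x\in\mathcal N$, the equality $Hx=0$ gives $CAx=0$ and $\sqrt\lambda\,Sx=0$. Consequently,

$$\tilde Sx=0,\qquad A^{[1]}x=\check Ax=Ax,\qquad \mathbf{col}\{\tilde S\check A^{-1},C\}\,Ax=\mathbf{col}\{\tilde Sx,\ CAx\}=0 .$$

So $\mathcal N$ is invariant under both $A^{[1]}$ and $A^{[2]}$, and $H^{[1]}$ vanishes on $A\mathcal N=\mathcal N$. The observability in Condition Z forces $\mathcal N=\{0\}$. ◇

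**Proof of Theorem 2:** By Lemma 3, the assumptions of Lemma 2 and Corollary 1 hold.

*Stationary arrivals.* On a possibly enlarged probability space, there are a stationary ergodic sequence $(\gamma_t^*)_{t\in\mathbb Z}$ with the same transition probabilities as $\gamma$, and an almost surely finite time $\tau\ge0$, such that $\gamma_t=\gamma_t^*$ for $t>\tau$.

In the Bernoulli case, extend $(\gamma_t)_{t\ge1}$ to the past by independent copies and take $\tau=0$. In the Markov case, follow an independent two-sided stationary chain until the first time $\tau\ge0$ at which it agrees with $\gamma$, and follow $\gamma$ afterwards. While the two chains differ, they meet at the next step with probability $\alpha(1-\beta)+(1-\alpha)\beta>0$, so $\tau$ is finite. By the strong Markov property, the spliced sequence has the law of the stationary chain.

The probability that $\{1,\dots,n\}$ is a run of $\gamma^*$ is $\bar\gamma^n$ or $\mathbf P_r(\gamma_1^*=1)\alpha^{n-1}$, respectively, and is positive. By Lemma 1, with probability one $\gamma^*$ has infinitely many disjoint runs in each direction of time. Write $F_{t,s}^*$ for the maps driven by $\gamma^*$.

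*A stationary solution.* The matrix $F_{t,s}^*(0)$ increases as $s$ decreases, because (3) gives

$$F_{t,s-1}^*(0)=F_{t,s}^*\big(f_{\gamma_s^*}(0)\big)\ge F_{t,s}^*(0).$$

It is also bounded. Indeed, choose $r$ such that $\{r+1,\dots,t\}$ contains a run. For all $s<r$, (4) gives

$$F_{t,s}^*(0)=F_{t,r}^*\big(F_{r,s}^*(0)\big)\le(1+\kappa)F_{t,r}^*(0).$$

Hence $P_t^*=\lim_{s\to-\infty}F_{t,s}^*(0)$ exists. It is positive definite by Lemma 2, and $P_t^*=f_{\gamma_t^*}(P_{t-1}^*)$ by continuity.

Moreover, $P_t^*$ is a measurable function of $(\gamma_t^*,\gamma_{t-1}^*,\dots)$, and this function does not depend on $t$. Therefore $(\gamma_t^*,P_t^*)$ is a stationary Markov chain with the same transitions as $(\gamma_t,P_{t|t})$. Let $\nu$ be the distribution of $(\gamma_0^*,P_0^*)$. It is a stationary distribution and does not depend on $(\gamma_0,P_{0|0})$.

*Convergence.* Let $k_t$ be the largest number of disjoint runs in $\{\tau+1,\dots,t\}$, so that $k_t\to\infty$. Once $k_t\ge1$, both $P_{t|t}$ and $P_t^*$ are values of the map $F_{t,\tau}^*$. By (4), both lie between $F_{t,\tau}^*(0)$ and $(1+\kappa/k_t)F_{t,\tau}^*(0)$. Thus

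$$\|P_{t|t}-P_t^*\|\le\frac{\kappa}{k_t}\|F_{t,\tau}^*(0)\|\le\frac{\kappa}{k_t}\min\{\|P_{t|t}\|,\|P_t^*\|\}.\tag{a.2}$$

Let $\varphi$ be a continuous function on $\{0,1\}\times\mathcal P$ that vanishes when $\|P\|>K$, for some $K$. By (a.2), either $\varphi$ vanishes at both $(\gamma_t,P_{t|t})$ and $(\gamma_t^*,P_t^*)$, or these two points are within $\kappa K/k_t$ of each other. As $\varphi$ is uniformly continuous, with probability one

$$\varphi(\gamma_t,P_{t|t})-\varphi(\gamma_t^*,P_t^*)\longrightarrow0\qquad\text{uniformly in }P_{0|0}\in\mathcal P.\tag{a.3}$$

By Birkhoff's theorem, the time averages of $\varphi(\gamma_t^*,P_t^*)$ converge to $\int\varphi\,d\nu$ with probability one. By (a.3), so do those of $\varphi(\gamma_t,P_{t|t})$, for all $P_{0|0}$ at once. Letting $\varphi$ range over the countable family in Lemma 1 proves statement 1.

Since (a.3) is uniform in $P_{0|0}$, it also holds for a random initial condition. Bounded convergence then gives $\mathbf E\,\varphi(\gamma_t,P_{t|t})\to\int\varphi\,d\nu$, and Lemma 1 proves statement 2.

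Finally, if the chain starts from any stationary distribution $\nu'$, its distribution equals $\nu'$ at every instant. Statement 2 gives $\nu'=\nu$, which proves statement 3. ◇

## References

[1] R. E. Kalman, "A new approach to linear filtering and prediction problems," *Journal of Basic Engineering*, vol. 82, pp. 35–45, 1960.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automatic Control*, vol. 49, pp. 1453–1464, 2004.

[3] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control and Optimization*, vol. 31, pp. 942–959, 1993.

[4] A. Censi, "Geometric remarks on Kalman filtering with intermittent observations," arXiv:0906.1637, 2009.

[5] A. Censi, "Kalman filtering with intermittent observations: convergence for semi-Markov chains and an intrinsic performance measure," *IEEE Trans. Automatic Control*, vol. 56, 2011.

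[6] S. Kar, B. Sinopoli and J. M. F. Moura, "Kalman filtering with intermittent observations: weak convergence to a stationary distribution," *IEEE Trans. Automatic Control*, vol. 57, 2012; arXiv:0903.2890.

[7] L. Xie, "Stochastic comparison, boundedness, weak convergence, and ergodicity of a random Riccati equation with Markovian binary switching," *SIAM J. Control and Optimization*, vol. 50, 2012.

[8] H. Lee and Y. Lim, "Invariant metrics, contractions and nonlinear matrix equations," *Nonlinearity*, vol. 21, 2008.

[9] S. Gaubert and Z. Qu, "The contraction rate in Thompson metric of order-preserving flows on a cone: application to generalized Riccati equations," arXiv:1206.0448, 2012.

[10] S. Park and S. Tu, "Short-context prediction in continuous-state dynamical systems," arXiv:2612.21956, 2026.

[11] T. Zhou, "Robust recursive state estimation with random measurements droppings," arXiv:1401.4020, 2014.

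[12] Ö. Stenflo, "Iterated function systems controlled by a semi-Markov chain," *Theory of Stochastic Processes*, vol. 2, 1996.

[13] T. Zhou, "Asymptotic behavior of the pseudo-covariance matrix of a robust state estimator with intermittent measurements," arXiv:1401.4023, 2014.

[14] J. W. Kim and P. G. Mehta, "A dual characterization of the stability of the Wonham filter," arXiv:2103.14634, 2021.

[15] J. D. Schiller, L. Grüne and M. A. Müller, "Optimal state estimation: turnpike analysis and performance results," arXiv:2409.14873, 2024.

[16] J. B. Rawlings, T. Quah and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925, 2026.

[17] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, "Model predictive control: for want of a local control Lyapunov function, all is not lost," *IEEE Trans. Automatic Control*, vol. 50, pp. 546–558, 2005.

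[18] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[19] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philosophical Society*, vol. 58, pp. 497–520, 1962.

[20] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.
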